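# Between the limits of weak selection and large population size: evolutionary games with heavy-tailed litters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Games in finite populations are often analyzed by letting selection become weak before the population becomes large (the $wN$ limit), or in the opposite order (the $Nw$ limit). Sample and Allen compared these limits for the Moran process and suggested that other limiting schemes give results between the two. We ask for which modes of reproduction this is so. We let each parent produce a litter whose size has a fixed distribution of finite variance and is capped at the population size. Borderline games are excluded. The $wN$ conditions for success do not depend on the distribution. The $Nw$ conditions of the Moran process persist if and only if litter size has an exponential moment, and then any verdict shared by the two limits holds in every limiting scheme. Without an exponential moment, two new effects appear along an infinite set of population sizes (all large sizes for a pure power law). In an open set of two-player games, a strategy beats a neutral mutant in both limits but loses in between. In an open set of three-player games, the order of limits decides which strategy is favored over the other. Along these sizes we also find the new $Nw$ fixation probabilities for two-player games, and the order of magnitude of selection strength at which the behavior changes. For power-law tails we locate the two-player transition sharply.

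## 1 Introduction

In a finite population of size $N$, a strategy $A$ is usually judged by its fixation probability $\rho_A$. One compares $\rho_A$ either with the neutral value $1/N$ or with the fixation probability $\rho_B$ of the competing strategy (Nowak et al. 2004). Both comparisons simplify when $N$ is large and the selection strength $w$ is small.

The two limits can be taken in either order. Jeong et al. (2014) named the orderings $wN$ and $Nw$, and Sample and Allen (2016) defined them formally. Building on Antal and Scheuring (2006), they treated the Moran process with a $2\times2$ game. Apart from borderline cases, the ordering changes the condition for $\rho_A>1/N$ but not the condition for $\rho_A>\rho_B$. They closed by suggesting that the two orderings are extremes, with all other limiting schemes falling between them.

A Moran parent has exactly one offspring. For the $wN$ limit this is known to be unimportant. The one-third law holds for exchangeable models whose genealogy is Kingman's coalescent (Lessard and Ladret 2007), as does its multiplayer version (Lessard 2011). For constant fitness, Boenkost et al. (2021a,b) established Haldane's formula under moderate selection in classes of such models, while Okada and Hallatschek (2021) and Birkner et al. (2023) found different formulas when the offspring variance is infinite. These results suggest that finite variance is all that matters. We ask whether that is also true of the $Nw$ limit of a game, and of the supposition that the two limits are extremes. To our knowledge this has not been examined.

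It is true of neither. Among litter-size distributions of finite variance, the dividing line is the existence of an exponential moment (Theorem 8 and Table 1). Each distribution determines a critical selection strength $\theta_N$. Kimura's diffusion formula is valid when $w\ll\theta_N$ (Theorem 3). If there is no exponential moment, then $\theta_N\to0$, and a different formula holds when $w\gg\theta_N$ (Theorem 5). The latter is proved along an infinite set of population sizes, which we call record sizes.

A strategy can then be favored, disfavored and favored again as one passes from the $wN$ limit to the $Nw$ limit. Rankings of strategies are already known to change when selection is no longer weak (Wu et al. 2013). The changes found here all take place as $w\to0$.

Sections 2 and 3 give the model and the limits, and Section 4 illustrates the results with a Hawk–Dove game. Section 5 contains the theorems and proofs.

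**Table 1.** Results for two-player games with $b\ne d$, $a\neq c$, $a+b\ne c+d$ and $a+2b\ne c+2d$. Expressions for $\rho_A$ hold up to $o(w)$. The constant $\kappa$ is defined in Eq. (1) and equals 1 for the Moran process.

| | $wN$ limit | $Nw$ limit, light tail | $Nw$ limit, heavy tail (record sizes) |
|---|---|---|---|
| $\rho_A$ | $\frac1N+\frac{\kappa w}{6}(a+2b-c-2d)$ | $\kappa(b-d)w$ if $b>d$ and $a+b>c+d$; otherwise $0$ | $\kappa(b-d)w$ if $b>d$, $a>c$; $\ \frac{\kappa(b-d)^2w}{b-d+c-a}$ if $b>d$, $a<c$; $\ 0$ if $b<d$ |
| $\rho_A>\frac1N$ | $a+2b>c+2d$ | $b>d$ and $a+b>c+d$ | $b>d$ |
| $\rho_A>\rho_B$ | $a+b>c+d$ | $a+b>c+d$ | $a+b>c+d$ |

## 2 Model

The population contains $i$ individuals of type $A$ and $N-i$ of type $B$. We write $x=i/N$ throughout. Individuals play a fixed $n$-player game in which $A$ receives $a_j$ and $B$ receives $b_j$ when $j$ of the co-players are of type $A$. Let $\pi_A(i)$ and $\pi_B(i)$ be the expected payoffs against co-players drawn without replacement from the rest of the population. The fitnesses are $f_A=1+w\pi_A$ and $f_B=1+w\pi_B$.

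We have $\pi_A(i)-\pi_B(i)=s(x)+O(1/N)$, where
$$
s(x)=\sum_{j=0}^{n-1}\binom{n-1}{j}x^j(1-x)^{n-1-j}(a_j-b_j).
$$
Set
$$
\Phi(x)=\int_0^x s(t)\,dt,\qquad \bar\Phi=\int_0^1\Phi(x)\,dx,\qquad \underline s=\inf_{0<x\le1}\frac{\Phi(x)}x .
$$
Exchanging the types replaces $s(x)$ by $-s(1-x)$ and $\Phi(x)$ by $\Phi(1-x)-\Phi(1)$.

For the two-player game $\begin{pmatrix}a&b\\c&d\end{pmatrix}$ we have $s(x)=(b-d)(1-x)+(a-c)x$, so
$$
\Phi(1)=\frac{a+b-c-d}2,\qquad \bar\Phi=\frac{a+2b-c-2d}6,\qquad \underline s=\min\{b-d,\ \Phi(1)\}.
$$

At each step a parent is drawn with probability proportional to fitness. Independently, an integer litter size $K\ge1$ is drawn from a distribution that does not depend on $N$ or $w$. The offspring replace $K_N=\min(K,N)$ distinct individuals, chosen uniformly from the whole population. We call a litter *full* if $K\ge N$.

The case $K\equiv1$ is the Moran process. Neutral models of this kind were studied by Eldon and Wakeley (2006) and Huillet and Möhle (2013).

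**We assume throughout that $\mathbb EK^2<\infty$**, and put
$$
\mu=\mathbb EK,\qquad \nu=\mathbb E[K(K-1)],\qquad \kappa=\frac{2\mu}{2\mu+\nu},\qquad \lambda=\kappa Nw. \tag{1}
$$
We call $K$ *light-tailed* if $\mathbb Ee^{tK}<\infty$ for some $t>0$, and *heavy-tailed* otherwise.

The number $X_t$ of $A$ individuals is a Markov chain, absorbed at $0$ or $N$ at a time $\tau$ of finite mean. Let $h(i)$ be the probability of absorption at $N$ from state $i$. Then $\rho_A=h(1)$ and $\rho_B=1-h(N-1)$. Both equal $1/N$ when $w=0$.

Let $q=q_i$ be the probability that the parent is of type $A$. As $N\to\infty$ and $w\to0$, uniformly in $0<i<N$,
$$
\frac{q(1-x)}{(1-q)x}=\frac{f_A}{f_B}=1+w\big(s(x)+o(1)\big),\qquad q-x=wx(1-x)\big(s(x)+o(1)\big). \tag{2}
$$
In particular, $q/x$ and $(1-q)/(1-x)$ are both $1+O(w)$.

Let $H^+$ and $H^-$ be the numbers of $B$ and $A$ individuals replaced. The increment $\Delta$ of the chain is $H^+$ with probability $q$ and $-H^-$ otherwise. Given $K_N=k$, both $H^\pm$ are hypergeometric, and their first two moments give
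$$
\mathbb E[\Delta\mid k]=k(q-x),\qquad
\mathbb E[\Delta^2\mid k]=(1+O(w))\,x(1-x)\Big(2k+k(k-1)\frac{N-2}{N-1}\Big). \tag{3}
$$

## 3 Limit Definitions

**Definition 1** (Sample and Allen 2016). A statement about $(N,w)$ is *true in the $wN$ limit* if, for every sufficiently large $N$, it holds for all sufficiently small $w>0$. It is *true in the $Nw$ limit* if, for every sufficiently small $w>0$, it holds for all sufficiently large $N$.

We say that $f=g+o(w)$ in one of these limits if $|f-g|\le\eta w$ is true in that limit for each $\eta>0$. This is Sample and Allen's notion of asymptotic expansion, with the inner limit of the remainder replaced by the upper limit of its absolute value.

**Definition 2.** A *scaling* is a sequence of pairs $(N,w)$ with $w>0$, $N\to\infty$ and $w\to0$. A statement holds *along* a scaling if it holds for all but finitely many terms.

Suppose a statement is not true in the $wN$ limit. Negating Definition 1 gives a scaling at every term of which it fails, and in which $w$ is as small as we please in terms of $N$. For the $Nw$ limit we similarly obtain a scaling in which $N$ is as large as we please in terms of $w$. It is therefore enough to prove results along scalings.

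We next define the critical selection strength. Let $T(m)=\mathbb P(K\ge m)$. Finite variance gives $m^2T(m)\to0$. Let $m_0$ be the least positive integer such that $m^2T(m)<1$ for all $m\ge m_0$. For $N\ge m_0$ set
$$
r(m)=-\frac{\ln\big(m^2T(m)\big)}m,\qquad \theta_N=\min\{1,r(m_0),\dots,r(N)\},
$$
where $r(m)=\infty$ if $T(m)=0$. Then $\theta_N>0$ and
$$
T(m)\le m^{-2}e^{-\theta_Nm}\qquad(m_0\le m\le N). \tag{4}
$$

**Definition 3.** We call $N$ a *record size* if equality holds in (4) at $m=N$. A scaling is *subcritical* if $w/\theta_N\to0$. It is *supercritical* if $w/\theta_N\to\infty$ and all its population sizes are record sizes.

**Lemma 1.**

1. $N\theta_N\to\infty$.
2. If $K$ is light-tailed, then $\inf_N\theta_N>0$. If $K$ is heavy-tailed, then $\theta_N\to0$ and there are infinitely many record sizes. If in addition $r$ is eventually nonincreasing, all large $N$ are record sizes.
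3. $\sup_N\mathbb E\big[K_N^2e^{\theta_NK_N/2}\big]<\infty$.

*Proof.* Part 1 holds because $mr(m)\to\infty$ and $r(m)>0$ for each $m\ge m_0$.

For part 2, $K$ is light-tailed exactly when $T$ decays exponentially, which means $\liminf r(m)>0$. Otherwise the positive nonincreasing sequence $\theta_N$ tends to zero, and each strict decrease occurs at a record size. If $r$ is nonincreasing from some record size onward, all later sizes are records.

For part 3, write $\theta=\theta_N$. By (4), $\mathbb P(K_N>t)\le Ct^{-2}e^{-\theta t}$ for all $t>0$, with $C$ depending only on $m_0$. The event $K_N\le1/\theta$ contributes at most $e^{1/2}\mathbb EK^2$ to the expectation. For an integer $l\ge1$, the event $l<\theta K_N\le l+1$ contributes at most $4Ce^{(1-l)/2}$, which is summable. ∎

For $T(m)=m^{-p}$ with $p>2$, we have $\theta_N=(p-2)(\ln N)/N$ for large $N$. For $T(m)=\exp(1-m^\alpha)$ with $0<\alpha<1$, we have $\theta_N\sim N^{\alpha-1}$. In both cases every large $N$ is a record size.

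## 4 Example: A Hawk–Dove Game

Let $A$ be Hawk and $B$ be Dove, with a resource worth 4 and injury costing 10. Then $(a,b,c,d)=(-3,4,0,2)$ and $s(x)=2-5x$, so selection pushes the frequency of Hawks toward $x^*=2/5$.

Take $T(m)=m^{-3}$, for which $\kappa=\zeta(3)/\zeta(2)$, and put $\beta^*=5/(2\kappa)\approx3.42$. Theorems 3, 5 and 9 give the following.

| Scaling | Behavior of $\rho_A$ | $\rho_A>1/N$? |
|---|---|---|
| $Nw\to0$, and the $wN$ limit | $\rho_A=1/N+\kappa w/6+o(w)$ | yes |
| $Nw\to\infty$ and $Nw/\ln N\to\beta<\beta^*$ | $N\rho_A\to0$ | no |
| $Nw/\ln N\to\beta>\beta^*$ | $N\rho_A\to\infty$ | yes |
| $Nw/\ln N\to\infty$, and the $Nw$ limit | $\rho_A=4\kappa w/5+o(w)$ | yes |

The intuition is as follows. When $Nw$ is large, a successful invasion settles near $x^*$. If ordinary drift ends the coexistence, it almost always eliminates the Hawks. The time this takes grows exponentially with $Nw$, whereas the waiting time for a full litter does not depend on $w$. For large enough $Nw$ the full litter comes first, and its parent is a Hawk with probability close to $x^*$.

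Escape from an equilibrium by a single jump is familiar for heavy-tailed noise (Imkeller and Pavlyukevich 2006). Our main task is to show, with no regularity assumption on the tail, that at record sizes all combinations of smaller litters are negligible.

## 5 Results

All $o(1)$ terms refer to the scaling under discussion and are uniform in the state $i$. Inequalities are asserted along that scaling. The positive constants $C$ and $c_0$ may change from line to line, but do not depend on $N$, $w$ or $i$.

We write $Lg(i)=\mathbb E[g(i+\Delta)-g(i)]$ for the drift of a function $g$. For stopping times $\sigma\le\tau$,
$$
\mathbb E_i\,g(X_\sigma)=g(i)+\mathbb E_i\sum_{t<\sigma}Lg(X_t). \tag{5}
$$

### 5.1 Subcritical Scalings and the $wN$ Limit

We begin with the drift of an approximate scale function. The cutoff $M$ is needed only in Section 5.3.

**Lemma 2.** Fix $\Psi\in C^2[0,1]$, and let $\varphi(x)=\int_0^xe^{-\lambda\Psi(t)}dt$ and $C_\Psi=\kappa\max|\Psi'|$. Consider a scaling and a cutoff $M\to\infty$, with $M=\infty$ allowed, such that
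$$
\mathbb E\big[K_N^2(e^{C_\Psi wK_N}-1);\,K\le M\big]\to0. \tag{6}
$$
Then
$$
\mathbb E\big[\varphi(x+\Delta/N)-\varphi(x);\,K\le M\big]=\frac{\mu w}N\,x(1-x)\,e^{-\lambda\Psi(x)}\big(s(x)-\Psi'(x)+o(1)\big).
$$

*Proof.* The inequality $|e^{-z}-1+z|\le|z|(e^{|z|}-1)$ gives
$$
\frac{\varphi'(x+t)}{\varphi'(x)}=1-\lambda\Psi'(x)t+O\Big(\lambda|t|\big(|t|+e^{C_\Psi Nw|t|}-1\big)\Big).
$$
Integrate from $0$ to $\Delta/N$ and use $|\Delta|\le K_N$:
$$
\frac{\varphi(x+\Delta/N)-\varphi(x)}{\varphi'(x)}=\frac\Delta N-\frac{\kappa w\Delta^2}{2N}\Big[\Psi'(x)+O\Big(\frac{K_N}N+e^{C_\Psi wK_N}-1\Big)\Big].
$$
Now take expectations on $\{K\le M\}$, using (2) and (3). Since $\kappa(2\mu+\nu)/2=\mu$, the main terms are as stated. The error is $o(wx(1-x)/N)$ by (6) and because $\mathbb E[K_N^3]/N\to0$, which follows from dominated convergence. ∎

Define
$$
J_\eta=\int_0^1e^{-\lambda(\Phi(x)+\eta x)}\,dx.
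$$

**Theorem 3.** Along a subcritical scaling, for each fixed $\eta\in(0,1)$,
$$
\frac{e^{-Cw}}{J_{-\eta}}\le N\rho_A\le\frac{e^{Cw}}{J_\eta}. \tag{7}
$$
In particular:

1. If $Nw\to0$, then $\rho_A=1/N+\kappa\bar\Phi w+o(w)$. This also holds in the $wN$ limit.
2. If $Nw\to\infty$ and $\underline s>0$, then $\rho_A=\kappa s(0)w+o(w)$.
3. If $Nw\to\infty$ and $\underline s<0$, then $N\rho_A\to0$.

Eq. (7) is a rigorous form of the formula of Kimura (1962), and what matters here is its range of validity. Part 1 agrees with Kurokawa and Ihara (2009), Lessard and Ladret (2007) and Lessard (2011). Exponential sub- and supermartingales are a classical way to bound fixation probabilities; see Chumley et al. (2018).

*Proof.* Apply Lemma 2 with $\Psi(x)=\Phi(x)\pm\eta x$ and $M=\infty$. By convexity,
$$
e^{C_\Psi wk}-1\le\frac{2C_\Psi w}{\theta_N}\big(e^{\theta_Nk/2}-1\big),
$$
so (6) follows from Lemma 1.

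Hence $\varphi(X_t/N)$ is a supermartingale for the sign $+$ and a submartingale for the sign $-$. At absorption its mean is $\rho_A\varphi(1)=\rho_AJ_{\pm\eta}$. Its initial value is $\varphi(1/N)=e^{O(w)}/N$. This proves (7).

Since $|\ln J_{\pm\eta}-\ln J_0|\le\eta\lambda$ and $w=o(\lambda)$, it follows that
$$
\ln(N\rho_A)=-\ln J_0+o(\lambda). \tag{8}
$$

If $\lambda\to0$, then $-\ln J_0=\lambda\bar\Phi+O(\lambda^2)$, which gives part 1. Every scaling with $Nw\to0$ is subcritical by Lemma 1, so this covers the $wN$ limit.

In part 2, take $\eta<\underline s$. Substituting $x=t/\lambda$ and using dominated convergence gives $\lambda J_{\pm\eta}\to1/(s(0)\pm\eta)$. Apply (7) and let $\eta\to0$.

In part 3, $\lambda^{-1}\ln J_0\to-\min\Phi>0$, and (8) gives the claim. ∎

#### 5.1.1 Conditions for Success

**Corollary 4.** Along a subcritical scaling:

1. $\ln(\rho_A/\rho_B)=\lambda\big(\Phi(1)+o(1)\big)$.
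2. If $\bar\Phi<0$, then $\rho_A<1/N$.
3. If $\underline s>0$, then $\rho_A>1/N$.

*Proof.* Exchanging the types multiplies $J_0$ by $e^{\lambda\Phi(1)}$, so part 1 follows from (8). Part 2 follows from (8) and Jensen's inequality, $\ln J_0\ge-\lambda\bar\Phi$.

For part 3, take $\eta<\min\{1,\underline s/2\}$. Then
$$
J_{-\eta}\le\int_0^1e^{-\lambda\eta x}dx\le\frac1{1+\lambda\eta/2}.
$$
By (7), $N\rho_A\ge e^{-Cw}(1+\kappa\eta Nw/2)>1$. ∎

### 5.2 Supercritical Scalings and the $Nw$ Limit

Supercritical scalings exist only for heavy-tailed $K$. By Lemma 1 they satisfy $Nw\to\infty$.

**Theorem 5.** Along a supercritical scaling:

1. If $s(0)<0$, then $N\rho_A\to0$.
2. If $s(0)>0$, then $\rho_A\ge c_0w$, and so $N\rho_A\to\infty$.
3. Suppose that for some $x^*\in(0,1)$ we have $s>0$ on $[0,x^*)$ and $s<0$ on $(x^*,1]$. Alternatively, suppose that $s>0$ on $[0,1]$, and set $x^*=1$. Then
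$$
\rho_A=\kappa\,s(0)\,x^*\,w+o(w).
$$

Part 2 requires nothing of the game beyond $s(0)>0$. In the Moran process, by contrast, a strategy that can invade may still have an exponentially small fixation probability (Antal and Scheuring 2006; de Souza et al. 2019).

The proof rests on a bound for the probability that $A$ dies out gradually. Assume $s(0)>0$, fix $\eta\in(0,1)$, and set
$$
\theta=\theta_N,\qquad \gamma=\frac{N\theta}4,\qquad y=(1-\eta)\kappa s(0)w,\qquad \omega=\frac\gamma{Ny}.
$$
Along a supercritical scaling, $\gamma\to\infty$ and $\omega\to0$. Since $N$ is a record size,
$$
T:=T(N)=N^{-2}e^{-4\gamma},\qquad T':=\mathbb P(K>3N/4)\le2N^{-2}e^{-3\gamma}. \tag{9}
$$

Let $Z$ be an auxiliary random variable, independent of the process, with $\mathbb P(Z\le z)=(z/y)^\gamma$ on $[0,y]$. Define the decreasing function
$$
V(t)=\mathbb E(1-Z)^t\qquad(t\ge0).
$$
It decays exponentially for small $t$ and like a power for large $t$. The first property captures the chance of invasion, and the second limits the effect of large litters.

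**Lemma 6.** Fix a sufficiently small $\delta>0$, depending on $\eta$ and the game. Let $\mathcal E$ be the event that $A$ dies out in any way other than by a full litter from a state $i\ge\delta N$. Along a supercritical scaling, uniformly in $0<i<N$,
$$
\mathbb P_i(\mathcal E^c)\ge(1-o(1))\big(1-V(i)\big). \tag{10}
$$
In particular, $\mathbb P_1(\mathcal E^c)\ge(1-o(1))y$, and $\mathbb P_i(\mathcal E)\to0$ uniformly in $i\ge\delta N$.

*Proof.* Put $\delta_1=e^4\delta$. We take $\delta$ so small that $\delta_1\le1/2$ and $s\ge(1-\eta/2)s(0)$ on $[0,\delta_1]$.

Modify the chain so that a full litter from a state $i\ge\delta N$ sends it to a new absorbing state $\partial$, and set $V(\partial)=0$. Then $\mathcal E$ is the event that the modified chain ends at $0$. Split its drift as $L=L_1+L_2$, where $L_1$ is the contribution of $K\le3N/4$ and $L_2$ that of $K>3N/4$.

*Step 1: Estimates for $V$.* We have $V(t)\ge(1-y)^t$ and $1-V(1)=\mathbb EZ=y\gamma/(\gamma+1)$. For $t\ge\gamma/y$,
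$$
e^{-2\gamma}\Big(\frac\gamma{yt}\Big)^\gamma\le V(t)\le\Big(\frac\gamma{yt}\Big)^\gamma. \tag{11}
$$
The lower bound comes from the event $Z\le\gamma/t$. The upper bound comes from $V(t)\le\mathbb Ee^{-Zt}\le\Gamma(\gamma+1)(yt)^{-\gamma}$. These estimates show that (10) implies the last sentence of the lemma.

Let $v=V(\delta N)$ and $\Lambda=\ln(1+1/v)$. By (11), and because $Nw$ is a constant multiple of $\gamma/\omega$,
$$
V(\delta_1N)\le(\omega/\delta_1)^\gamma,\qquad V(\delta_1N)\le e^{-2\gamma}v,\qquad 2\le\Lambda\le C\gamma\ln(1/\omega)=o(Nw). \tag{12}
$$

Let $D(i)=\mathbb E[iZ(1-Z)^{i-1}]$. Integration by parts gives $V(i)=D(i)/\gamma+(1-y)^i$. Also $D(i)\ge iy(1-y)^i/2$. Hence
$$
\tfrac13\min(1,iy)\,V(i)\le D(i)\le\gamma V(i). \tag{13}
$$

*Step 2: Litters of size at most $3N/4$.* Condition on $K=k<N$, and put $u=k/N$. The number $i-H^-$ of surviving $A$ individuals is distributed as the number of successes in $i$ draws without replacement, with success fraction $1-u$. The expectation of a convex function of such a count is at most its value for draws with replacement (Hoeffding 1963, Theorem 4). Therefore
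$$
\mathbb E[V(i-H^-)\mid k]\le\mathbb E\big(1-Z(1-u)\big)^i. \tag{14}
$$
The right side exceeds $V(i)$ by
$$
\int_0^y i(1-z)^{i-1}\,\mathbb P\Big(z\le Z\le\frac z{1-u}\Big)\,dz\le\frac{(1-u)^{-\gamma}-1}\gamma\,D(i).
$$
For $u\le3/4$ we have $-\ln(1-u)\le2u$, so Taylor's theorem gives
$$
\frac{(1-u)^{-\gamma}-1}\gamma\le u+16\gamma u^2e^{2\gamma u}=\frac{k+4\theta k^2e^{\theta k/2}}N.
$$
Put $\mu'=\mathbb E[K;K\le3N/4]$. By Lemma 1, parents of type $B$ contribute at most $(1-q)(\mu'+C\theta)D(i)/N$ to $L_1V(i)$.

For parents of type $A$ we use three inequalities:

- $1-(1-Z)^{H^+}\ge Z\big(H^+-yH^+(H^+-1)/2\big)$;
- $\mathbb E[H^+(H^+-1)\mid k]\le(1-x)k(k-1)$;
- $\mathbb E[Z(1-Z)^i]\ge(1-y)D(i)/i$.

Since $\mathbb E[H^+\mid k]=(1-x)k$, these parents contribute at most
$$
-q(1-x)(1-y)(\mu'-y\nu/2)\,D(i)/i.
$$

By (2), $q(1-x)/i=(1-q)(f_A/f_B)/N$. Add the two contributions, using $\theta=o(w)$ and $\mu+\nu/2=\mu/\kappa$:
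$$
\begin{aligned}
L_1V(i)&\le-(1-q)\frac{D(i)}N\Big[\frac{f_A}{f_B}(1-y)\Big(\mu'-\frac{y\nu}2\Big)-\mu'-C\theta\Big]\\
&=-(1-q)\frac{D(i)}N\,\mu w\big[s(x)-(1-\eta)s(0)+o(1)\big].
\end{aligned}
$$
By the choice of $\delta_1$ and by (13),
$$
L_1V(i)\le-c_0\frac wND(i)\quad(0<i\le\delta_1N),\qquad L_1V(i)\le C\frac wN\gamma V(\delta_1N)\quad(0<i<N). \tag{15}
$$
By (12), the last bound is at most $CN^{-2}\gamma^2(\omega/\delta_1)^{\gamma-1}$. By (9), this is $o(T)$.

*Step 3: Larger litters.* In every state $0<i<N$,
$$
L_2V(i)\le T'\big(1-V(i)\big)\le T'\min(1,iy). \tag{16}
$$
We claim that $L_2V(i)\le o(T)$ when $i\ge\delta N$. In these states, full litters and parents of type $A$ cannot increase $V$. So (14) gives
$$
L_2V(i)\le\mathbb E\big[e^{-\delta Z(N-K)};\ 3N/4<K<N\big].
$$
The event $Z<e^{-4}y$ contributes at most $e^{-4\gamma}T'=o(T)$.

To treat its complement, we use that $N$ is a record size. For integers $0\le j<N/4$, Eq. (4) gives
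$$
\mathbb P(N-j\le K<N)\le T\big[(1-j/N)^{-2}e^{\theta j}-1\big]\le T(e^{2\theta j}-1).
$$
Put $\ell=\delta e^{-4}y$, so that $\theta/\ell\to0$. The complement contributes at most
$$
\mathbb E\big[e^{-\ell(N-K)};\,3N/4<K<N\big]\le\int_0^\infty\ell e^{-\ell t}\,T(e^{2\theta t}-1)\,dt=\frac{2\theta\,T}{\ell-2\theta}=o(T).
$$
This proves the claim. Together with Step 2, it gives
$$
LV(i)\le o(T)\qquad(\delta N\le i<N). \tag{17}
$$

*Step 4: Correcting $V$ at low frequencies.* To cancel the term (16), we add a small multiple of $W=\ln(1+V/v)$. We have $0\le W\le W(0)=\Lambda$. By concavity of the logarithm, $L_1W\le L_1V/(V+v)$. By (9) and (12),
$$
T'\Lambda=o\big(e^{-3\gamma}w/N\big). \tag{18}
$$

Suppose $0<i<\delta N$. Then $V(i)\ge v$, so (13) and (15) give $L_1W(i)\le-c_0(w/N)\min(1,iy)$. Also,
$$
W(0)-W(i)\le\min\{\Lambda,-\ln V(i)\}\le\min\{\Lambda,2iy\},
$$
so $L_2W(i)\le T'\Lambda\min(1,iy)$. By (18) there is a constant $c_1>0$ with
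$$
LW(i)\le-c_1\frac wN\min(1,iy)\qquad(0<i<\delta N). \tag{19}
$$
In the remaining states, (12), (15) and (18) give
$$
LW(i)\le C\frac wN\gamma\,\frac{V(\delta_1N)}v+T'\Lambda\le C\frac wN\gamma e^{-2\gamma}\qquad(\delta N\le i<N). \tag{20}
$$

Now set
$$
F=V+\frac{NT'}{c_1w}\,W.
$$
By (15), (16) and (19), $LF(i)\le0$ for $0<i<\delta N$. For $\delta N\le i<N$, Eqs. (17) and (20) give
$$
LF(i)\le o(T)+CT'\gamma e^{-2\gamma}=o(T),
$$
because $T'\le2e^\gamma T$. Finally, $F(0)=1+o(1)$ by (18).

*Step 5: Stopping.* The probability of ending at $\partial$ equals $T$ times the expected number of steps taken from states $\delta N\le i<N$. This probability is at most $\mathbb P_i(\mathcal E^c)$. Since $F\ge0$, Eq. (5) yields
$$
F(0)\,\mathbb P_i(\mathcal E)\le F(i)+o(1)\,\mathbb P_i(\mathcal E^c).
$$
Thus $(1+o(1))\,\mathbb P_i(\mathcal E^c)\ge F(0)-F(i)\ge1-V(i)$, which is (10). ∎

*Proof of Theorem 5.*

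**Part 1.** Choose $\delta\le1/2$ with $s\le s(0)/2$ on $[0,\delta]$. For $0<i<\delta N$, Eqs. (2) and (3) give $\mathbb E\Delta\le-c_0wx$ and $\mathbb E\Delta^2\le Cx$. Hence $g(i)=i^2+Ci/(c_0w)$ has nonpositive drift in these states. It follows that
$$
\rho_A\le\frac{g(1)}{g(\delta N)}=O\Big(\frac1{N^2w}\Big)=o\Big(\frac1N\Big).
$$

**Part 2.** Apply Lemma 6 with $\eta=1/2$. On $\mathcal E^c$, either $A$ fixes or it is lost by a full litter from a state $i\ge\delta N$. The parent of such a litter is of type $A$ with probability at least $\delta/2$. So the second alternative has probability at most $2\rho_A/\delta$, and
$$
(1+2/\delta)\rho_A\ge(1-o(1))y.
$$

**Part 3.** Fix $\eta\in(0,1)$, and then a sufficiently small $\delta\le1/4$. Let $\sigma$ be the first time that $X_t\ge\delta N$. We estimate the probability that $\sigma$ is finite, the position at time $\sigma$, and the chance of fixation from there.

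*(a) Invasion.* Since $\mathcal E^c\subset\{\sigma<\infty\}$, Lemma 6 gives $\mathbb P_1(\sigma<\infty)\ge(1-o(1))y$.

For an upper bound, put $z=(1+\eta)\kappa s(0)w$ and $g(i)=(1-z)^i$. For integers $0\le H\le k$, Bernoulli's inequality and Taylor's theorem give
$$
(1-z)^{-H}\ge1+\frac{Hz}{1-z},\qquad (1-z)^H\ge1-Hz+\binom H2z^2(1-z)^k.
$$
Apply these to $H^-$ and $H^+$ respectively. By dominated convergence, $\mathbb E[K_N(K_N-1)(1-z)^{K_N}]\to\nu$. With $\mu_N=\mathbb EK_N$, we obtain
$$
\begin{aligned}
\frac{Lg(i)}{g(i)}&\ge(1-q)xz\Big[\frac{\mu_N}{1-z}-\frac{f_A}{f_B}\Big(\mu_N-\frac z2\big((1-x)\nu+o(1)\big)\Big)\Big]\\
&=(1-q)xz\Big[z\Big(\mu+\frac{(1-x)\nu}2\Big)-\mu ws(x)+o(w)\Big].
\end{aligned}
$$
At $x=0$ the last bracket is $\eta\mu s(0)w+o(w)$. It is therefore positive on $[0,\delta]$ if $\delta$ is small. Then $1-g(X_t)$ is a supermartingale up to time $\sigma\wedge\tau$, so $(1-g(\delta N))\,\mathbb P_1(\sigma<\infty)\le z$. Since $g(\delta N)\to0$,
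$$
1-\eta-o(1)\le\frac{\mathbb P_1(\sigma<\infty)}{\kappa s(0)w}\le1+\eta+o(1). \tag{21}
$$

*(b) Overshoot.* For $0<i<\delta N$ we have $\mathbb E\Delta\ge c_0wq_i$. By (5),
$$
c_0w\,\mathbb E_1\sum_{t<\sigma\wedge\tau}q_{X_t}\le N\,\mathbb P_1(\sigma<\infty)\le CNw.
$$
Landing above $N/2$ at time $\sigma$ requires a parent of type $A$ with $K>N/4$. Since $\mathbb P(K>N/4)\le CN^{-2}$,
$$
\mathbb P_1(\sigma<\infty,\ X_\sigma>N/2)\le C/N=o(w). \tag{22}
$$

*(c) Fixation after invasion.* We show that $h(i)\to x^*$ for every sequence of starting states with $\delta N\le i\le N/2$.

For $S\subset[0,1]$, let $Q(S)$ be the probability that the process ends by a full litter from a frequency in $S$. Thus
$$
Q(S)=T\,\mathbb E_i\#\{t<\tau:X_t/N\in S\},
$$
and $Q$ has total mass at most one. By Lemma 6 and (2),
$$
1-h(i)=\mathbb P_i(\mathcal E)+\int_{[\delta,1]}(1-q)\,dQ=\int_{[\delta,1]}(1-x)\,dQ+o(1). \tag{23}
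$$

By (2), (3) and $Nw\to\infty$, the drift of $(x-x^*)^2$ is
$$
-\frac{2\mu w}N\big[x(1-x)(x^*-x)s(x)+o(1)\big].
$$
So (5) gives
$$
\int x(1-x)(x^*-x)s(x)\,dQ\le\frac{NT}{2\mu w}+o(1)=o(1).
$$
The integrand is continuous and nonnegative, and vanishes only at $0$, $x^*$ and $1$. The mass of $Q$ outside any neighborhood of these points therefore tends to zero. If $x^*=1$, Eq. (23) now gives $h(i)\to1$.

If $x^*<1$, then $-s(1)>0$, so Lemma 6 also applies to $B$. Call the corresponding event $\mathcal E'$. Outside $\mathcal E\cup\mathcal E'$ the process ends by a full litter, so the total mass of $Q$ tends to one.

A full litter from a frequency below $\delta$ has a parent of type $B$ with probability at least $1/2$. Hence $Q([0,\delta))\le2\mathbb P_i(\mathcal E)\to0$. Likewise $Q((1-\delta,1])\le2\mathbb P_i(\mathcal E')\to0$. Thus $Q$ converges to the unit mass at $x^*$, and (23) gives $h(i)\to x^*$.

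Finally, $\rho_A=\mathbb E_1[h(X_\sigma);\sigma<\infty]$. Combine (21), (22) and (c), and let $\eta\to0$. ∎

#### 5.2.1 Conditions for Success

One conclusion of Sample and Allen survives for every litter-size distribution considered here.

**Theorem 7.** In a two-player game with $a+b>c+d$, we have $\rho_A>\rho_B$ along every scaling, and hence in both limits.

*Proof.* The log-odds of $q_i$ are $\ln\frac i{N-i}+\ln\frac{f_A}{f_B}$. When $i$ increases by one, the first term increases by at least $1/N$ and the second changes by $O(w/N)$. So $q_i$ is increasing.

Couple two populations as follows. At each step, list the $A$ individuals first, replace the same positions in both, and use a common uniform variable to choose the parent's type. This preserves the order of the two counts, so $h$ is nondecreasing.

The number of $B$ individuals is a chain of the same form, with $\tilde q_i=1-q_{N-i}$ in place of $q_i$. By (2), the log-odds of $q_i$ exceed those of $\tilde q_i$ by
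$$
w\big(s(x)+s(1-x)+o(1)\big)=w\big(a+b-c-d+o(1)\big)>0.
$$
For this second chain, the drift of $h$ at $i$ is
$$
(\tilde q_i-q_i)\,\mathbb E\big[h(i+H^+)-h(i-H^-)\big]\le0.
$$
The inequality is strict at $i=1$, because $h(1)>h(0)$. By (5), $\rho_B<h(1)=\rho_A$. ∎

We can now answer the question posed in the Introduction.

**Theorem 8.** Let $\mathbb EK^2<\infty$, and consider games for which $s(0)$, $\underline s$, $\bar\Phi$ and $\Phi(1)$ are nonzero.

1. In the $wN$ limit, $\rho_A-1/N$ has the sign of $\bar\Phi$, and $\rho_A-\rho_B$ has the sign of $\Phi(1)$.
2. Let $K$ be light-tailed. In the $Nw$ limit, $\rho_A-1/N$ has the sign of $\underline s$, and $\rho_A-\rho_B$ has the sign of $\Phi(1)$. If either difference has the same sign in both limits, it has that sign along every scaling.
3. Let $K$ be heavy-tailed, and restrict $N$ to record sizes. In the $Nw$ limit, $\rho_A-1/N$ has the sign of $s(0)$. Moreover:
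   - (a) Every two-player game with $a+2b>c+2d$ and $a+b<c+d$ has $\rho_A>1/N$ in both limits. Yet $N\rho_A\to0$ along every scaling with $Nw\to\infty$ and $w/\theta_N\to0$, such as $w=\sqrt{\theta_N/N}$.
   - (b) Every game with $s(0)<0$, $s(1)<0$ and $\Phi(1)>0$ has $\rho_A>\rho_B$ in the $wN$ limit and $\rho_A<\rho_B$ in the $Nw$ limit. Such games exist with three players.

In particular, the $Nw$ condition of the Moran process for $\rho_A>1/N$ is valid for all these two-player games if and only if $K$ is light-tailed. The two limits agree about $\rho_A>\rho_B$ for all these three-player games if and only if $K$ is light-tailed.

*Proof.* Part 1 follows from Theorem 3 and Corollary 4.

In part 2, every scaling is subcritical by Lemma 1. For the $Nw$ limit we need only consider scalings with $Nw\to\infty$, so the signs are given by Theorem 3 and Corollary 4. If $\rho_A>1/N$ in both limits, then $\underline s>0$. If $\rho_A<1/N$ in both, then $\bar\Phi<0$. In either case Corollary 4 gives the same inequality along every scaling. It also fixes the sign of $\rho_A-\rho_B$ along every scaling.

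In part 3, $\theta_N\to0$. For the $Nw$ limit we therefore need only consider supercritical scalings, and Theorem 5 gives the sign of $\rho_A-1/N$.

The inequalities in (a) imply $s(0)=b-d>0$, $\bar\Phi>0$ and $\underline s<0$. The first two give $\rho_A>1/N$ in both limits. The third gives $N\rho_A\to0$ in between, by Theorem 3.

In (b), Theorem 5 applied to each type gives $N\rho_A\to0$ and $N\rho_B\to\infty$. A three-player example has $(a_j-b_j)_{j=0,1,2}=(-1,3,-1)$, for which $\Phi(1)=1/3$ and $\bar\Phi=1/6$.

The two equivalences follow because a heavy-tailed $K$ has infinitely many record sizes. ∎

The same reduction to scalings, applied to Theorems 3, 5 and 7, gives the remaining entries of Table 1.

### 5.3 The Transition for Power-Law Tails

For power-law tails we can locate the point at which the strategy in part 3(a) of Theorem 8 becomes favored again. No restriction to record sizes is needed.

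**Theorem 9.** Suppose $C^{-1}m^{-p}\le T(m)\le Cm^{-p}$ for all $m\ge1$, where $p>2$. Suppose that $s>0$ on $[0,x^*)$, $s<0$ on $(x^*,1]$ and $\Phi(1)<0$, where $0<x^*<1$. Put
$$
\beta^*=\frac{p-2}{\kappa\,\Phi(x^*)}.
$$
Along a scaling with $Nw/\ln N\to\beta\in(0,\infty)$, we have $N\rho_A\to0$ if $\beta<\beta^*$, and $N\rho_A\to\infty$ if $\beta>\beta^*$.

*Proof.* Here $e^\lambda=N^{\kappa\beta+o(1)}$ and $w=N^{-1+o(1)}$.

Let $\varepsilon\le1/e$. Since $(\ln t)/t$ decreases for $t\ge e$, we have $wk\le2\beta\varepsilon\ln(k/\varepsilon)$ for $1\le k\le\varepsilon N$. Also, $K$ has finite moments of all orders below $p$. So for any given $\Psi$, dominated convergence proves (6) with $M=\varepsilon N$, once $\varepsilon$ is fixed small enough.

Call a litter *large* if $K>\varepsilon N$. Its probability $T_\varepsilon$ lies between constant multiples of $N^{-p}$.

**Case $\beta<\beta^*$.** Take $\Psi(x)=\Phi(x)+\eta x$, with $\eta>0$ so small that $\Psi(1)<0$ and $\kappa\beta(\Phi(x^*)+\eta)<p-2$. Choose $x_1<1$ with $\Psi(x_1)<0$. Then $\varphi(x_1)\to\infty$.

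Send the chain to an absorbing state $\partial$, with $\varphi(\partial)=0$, if a parent of type $A$ has a large litter. Otherwise stop it on hitting $0$ or reaching frequency at least $x_1$. Large litters of type $B$ cannot increase $\varphi$. So by Lemma 2, the drift of $\varphi$ before stopping is at most $-c_0(w/N)\,x\,e^{-\lambda(\Phi(x^*)+\eta)}$.

Let $\Sigma$ be the expected sum of the frequencies visited before stopping. Eq. (5) gives
$$
\varphi(x_1)\,\mathbb P_1(\text{reach }x_1)+c_0\frac wNe^{-\lambda(\Phi(x^*)+\eta)}\,\Sigma\le\varphi(1/N)\le\frac2N.
$$
Thus $\mathbb P_1(\text{reach }x_1)=o(1/N)$, and
$$
\mathbb P_1(\text{reach }\partial)\le2T_\varepsilon\Sigma\le N^{1-p+\kappa\beta(\Phi(x^*)+\eta)+o(1)}=o(1/N).
$$
Fixation requires one of these two events.

**Case $\beta>\beta^*$.** Choose $x_1<x^*$ and $\eta\in(0,1)$ with $\kappa\beta(1-\eta)\Phi(x_1)>p-2$. Let $\Psi$ be a nondecreasing $C^2$ function equal to $(1-\eta)\Phi$ on $[0,x_1]$. Choose $\delta\in(0,x_1)$ with $\kappa\beta\Psi(\delta)<p-2$.

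Put $U=\varphi(1)-\varphi$. Since $\Psi(x)\ge c_0x$, we have $U(0)\le C/\lambda$ and $U(0)-U(x)\le x$. Send the chain to $\partial$, with $U(\partial)=0$, if a large litter occurs at a frequency $x\ge\delta$. By Lemma 2, the drift of $U$ is bounded as follows.

- For $x<\delta$, it is at most $x\big(T_\varepsilon-c_0(w/N)e^{-\lambda\Psi(\delta)}\big)\le0$.
- For $\delta\le x\le x_1$, it is at most $0$.
- For $x>x_1$, it is at most $C(w/N)e^{-\lambda\Psi(x_1)}\le T_\varepsilon/\lambda$.

Let $P$ be the probability of ending at $\partial$ or $N$, starting from one $A$ individual. As in Step 5 of Lemma 6,
$$
U(0)(1-P)\le U(1/N)+P/\lambda.
$$
Hence $P\ge c_0\lambda\,\varphi(1/N)\ge c_0w$.

A litter leading to $\partial$ is a full litter of type $A$ with conditional probability at least $\delta T(N)/(2T_\varepsilon)\ge c_0$. Therefore $\rho_A\ge c_0w$, and $N\rho_A\to\infty$. ∎

## 6 Discussion

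The two limits depend on different features of reproduction. Among distributions of finite variance, the $wN$ expansion sees only the first two moments of litter size. The $Nw$ limit also depends on whether the tail decays exponentially. Giving a Moran parent an arbitrarily small fixed chance of a heavy-tailed litter leaves the $wN$ conditions unchanged. Along record sizes, it replaces the $Nw$ condition "$b>d$ and $a+b>c+d$" by the invasion condition $b>d$ alone.

For two-player coexistence games, the $Nw$ formula of the Moran process jumps from $0$ to $(b-d)w$ as $x^*$ crosses $1/2$. With heavy tails the jump is replaced by the continuous expression $\kappa(b-d)x^*w$. The ranking of $\rho_A$ and $\rho_B$ is unchanged, but the two are now of the same order.

The reversal in part 3(b) of Theorem 8 occurs in a standard model of cooperation, the threshold game (Bach et al. 2006). Suppose that cooperating costs 1, and that all three members of a group receive a benefit $R$ if at least two cooperate. The payoff differences are $(-1,R-1,-1)$. Cooperation is favored over defection for $R>3$ in the $wN$ limit, and also in the $Nw$ limit for light tails. For heavy tails, along record sizes, defection is favored in the $Nw$ limit however large $R$ is.

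We have excluded borderline games, which need care even when $K\equiv1$. If $a+b=c+d$, the integral $I$ of Sample and Allen equals $-(b-d)(a-d)w^2/6+O(w^3)$ and need not vanish. For $(a,b,c,d)=(0,2,1,1)$, their Theorems 3 and 8 then give $\rho_A>\rho_B$ in the $wN$ limit and $\rho_A<\rho_B$ in the $Nw$ limit. The borderline clause of their Corollary 9, in the arXiv version, overlooks this term.

Some questions remain. Theorem 5 says nothing about non-record sizes for irregular tails. It also does not rank the strategies in multiplayer games with $s(0)<0<s(1)$, where both fixation probabilities are $o(1/N)$. Finally, our heavy-tail proofs, and in particular the factor $x^*$, use the convention that a litter of size at least $N$ replaces the whole population. Other forms of density regulation may lead to other formulas.
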